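# Interpolating with autonomous flows at minimal Lipschitz cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability estimates for neural ordinary differential equations are exponential in the Lipschitz constant of the velocity field. Álvarez-López, Hadj Slimane and Zuazua (2024) posed the problem of minimizing this constant over the autonomous fields whose flow carries $N$ given inputs to $N$ given targets in $\mathbb R^d$. Grönwall's inequality bounds the infimum $L_*$ from below by $\log\kappa$, where $\kappa$ is the largest factor by which the data stretch or shrink a distance. We prove that, for every dataset in dimension $d\ge3$,
$$\log\kappa\le L_*\le\log\kappa+24\,\frac{\log N}{d}+16,$$
and that a term of order $(\log N)/d$ is necessary. The problem is therefore solved up to an absolute additive constant whenever $N\le e^d$. The construction transfers to shallow networks, and shows that autonomous $L$-Lipschitz flows have fat-shattering dimension $e^{\Theta(dL)}$. The plane behaves differently. There, $N$ random pairs require a Lipschitz constant of order $N$, up to logarithmic factors, although a time-dependent field needs only $O(\log N)$.

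## 1 Introduction

### 1.1 Background and motivation

A neural ordinary differential equation (ODE) represents a map as the time-one flow of a velocity field (Chen et al., 2018). If the field is $L$-Lipschitz, the flow amplifies perturbations by at most $e^L$. Factors of this type enter approximation and generalization bounds (Marion, 2023; Álvarez-López et al., 2024), and the Jacobian of the field is often penalized in training (Finlay et al., 2020). Such bounds are informative only if the data can be fitted with a moderate $L$. This is least clear for *autonomous* fields, the continuous-depth form of weight-tied residual networks. Their trajectories cannot visit one point with two different velocities, even at different times.

Álvarez-López et al. (2024, Proposition 6) showed that, for $d\ge2$, any distinct inputs can be carried to any distinct targets by a Lipschitz autonomous field. The least possible Lipschitz constant enters their error bound exponentially, and their Remark 5 poses the problem of finding the field that minimizes it. For $d\ge3$ they suggest following the straight segments between inputs and targets. If the data change some distance by a factor $\kappa$, uniform motion along segments costs at least $\kappa-1$, while Grönwall's inequality only forces $\log\kappa$. This leaves an exponential gap, even before the cost of avoiding crossings is counted.

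### 1.2 Main contributions and organization

Section 2 defines the minimal constant $L_*$ and gives two elementary lower bounds. Section 3 treats dimension $d\ge3$.

- In Sections 3.1 and 3.2, we construct, for every dataset, an autonomous interpolating field whose Lipschitz constant exceeds $\log\kappa$ by $O(1+(\log N)/d)$. Inputs and targets may coincide or interlace arbitrarily.
- In Section 3.3, we obtain the same bound for shallow networks. We also show that the capacity of autonomous $L$-Lipschitz flows is exponential in $dL$.

Section 4 treats the plane, where Grönwall's bound is far from the truth.

- In Section 4.1, we prove that fitting even half of $N$ random pairs requires $L\ge cN/\log^2N$.
- In Section 4.2, we prove that $L\le CN\log N$ suffices to fit all of them. On random data, time dependence thus brings an exponential gain in the plane, and at most a constant factor in higher dimensions.

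Section 5 lists what remains open. Proofs are collected in the appendices.

### 1.3 Related work

**Interpolation by flows.** Time-dependent neural ODEs can interpolate finite datasets (Cuchiero et al., 2020), and Ruiz-Balet and Zuazua (2023) give explicit controls built from shears and compressions. A single autonomous flow is not a uniform universal approximator (Rouhvarzi and Kratsios, 2025), but it can interpolate. Álvarez-López et al. (2026) construct two-layer autonomous fields when the input–target segments are disjoint. Liu et al. (2026) prove exact interpolation for $d\ge2$ by linear classes with a suitable approximation property, including shallow ReLU fields. To our knowledge, the order of the minimal Lipschitz constant has not been determined in any dimension $d\ge2$.

**Lipschitz constants and extension.** Bubeck and Sellke (2021) bound the Lipschitz constant of interpolating predictors from below. Bartlett et al. (2018) factor smooth bi-Lipschitz maps into near-identity maps, whereas our data need not come from a well-behaved diffeomorphism. Our construction for $d\ge3$ combines four classical devices: random projection with polynomial distortion (Matoušek, 1990), Klee's (1955) trick of passing through the graph of a map, conjugation of a shear by a dilation, and suspension of a periodic field. Klee's trick has also been used for bi-Lipschitz extension with additional coordinates (Mahabadi et al., 2018). We use no additional coordinates.

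**Disjoint paths in the plane.** Pach and Wenger (2001) use bisection width to show that a noncrossing drawing of a random matching at prescribed locations needs many bends. Chan et al. (2013) route disjoint paths along a common backbone to control their length. Our lower bound follows the separator approach, in the form used for curves by Fox and Pach (2008). The additional difficulty is that the geometric decomposition must be adapted to the unknown field. We pay for this with an entropy estimate, similar to those for bivariate distribution functions (Blei et al., 2007).

### 1.4 Notation

We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for closed balls, and $\operatorname{Lip}[f]$ for the Lipschitz constant. The flow of $\dot x=f(x)$ is $\phi_t^f$, or simply $\phi_t$. Logarithms are natural. The letters $C,c$ denote positive absolute constants that may change from line to line. We repeatedly use the theorem of Kirszbraun (1934): a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant.

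## 2 The Lipschitz cost of interpolation

This section defines the quantities under study and records the lower bounds against which our construction is measured.

### 2.1 Problem formulation

A *dataset* $\mathcal D=\{(x_i,y_i)\}_{i=1}^N\subset\mathbb R^d\times\mathbb R^d$ has $N\ge2$, pairwise distinct inputs and pairwise distinct targets. We assume $d\ge2$, since flows on the line preserve order. The *Lipschitz cost* and the *distortion* of $\mathcal D$ are
$$L_*=\inf\big\{\operatorname{Lip}[f]:\ f:\mathbb R^d\to\mathbb R^d,\ \phi_1^f(x_i)=y_i\text{ for all }i\big\},$$
$$\kappa=\max_{i\ne j}\max\left\{\frac{|y_i-y_j|}{|x_i-x_j|},\frac{|x_i-x_j|}{|y_i-y_j|}\right\}.$$
On a horizon $T$ the cost is $L_*/T$, so nothing is lost by taking $T=1$. For comparison, let $L_{\rm td}$ be the infimum of $\int_0^1\operatorname{Lip}[f(t,\cdot)]\,dt$ over interpolating fields that are piecewise constant in time.

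### 2.2 Lower bounds

There is a metric obstruction, given by Grönwall's inequality, and a topological one, given by orientation.

**Proposition 2.1 (Lower bounds).** *Every dataset satisfies $\log\kappa\le L_{\rm td}\le L_*$. Moreover, for all $d,N\ge2$ and $K\ge1$, there is a dataset of $N$ pairs with $\kappa=K$ and*
$$L_{\rm td}\ge\log\kappa+\frac{\log N}{d}-2.$$

The proof is in Appendix A.

**Remark 1 (Straight paths).** Suppose that each $x_i$ moves with constant velocity $y_i-x_i$. Comparing the velocities of a pair that attains $\kappa$, at time $0$ or at time $1$, gives $\operatorname{Lip}[f]\ge\kappa-1$.

## 3 Dimension three and higher

We first build a time-dependent field that does not depend on one of the coordinates. That coordinate then serves as a clock, which makes the field autonomous. Consequences for networks and for capacity follow.

### 3.1 A time-dependent construction

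Set $k=\max\{1,\lfloor(d-1)/2\rfloor\}$, so that $2k\le d\le4k$. Consider orthogonal splittings $\mathbb R^d=E_0\oplus E_1\oplus E_2$ with $\dim E_1=\dim E_2=k$. Denote the projections by $P_0,P_1,P_2$, and write $x=(x^0,x^1,x^2)$. The space $E_0$ is nontrivial when $d\ge3$. We want $E_1$ to distinguish the inputs and $E_2$ the targets:
$$|x_i-x_j|\le m\,|x_i^1-x_j^1|,\qquad |y_i-y_j|\le m\,|y_i^2-y_j^2|\qquad\text{for all }i,j.\tag{1}$$

**Lemma 3.1 (Splitting).** *Every dataset admits a splitting that satisfies (1) with $m=\frac72N^{2/k}$.*

Given $K\ge\kappa$, we move each pair $(x,y)=(x_i,y_i)$ through the positions
$$x\to(x^0,mx^1,x^2)\to(0,mx^1,y^2/K)\to(0,x^1/K,my^2)\to(y^0,y^1,my^2)\to y.\tag{2}$$
The second step writes the target at a scale small enough to cost only a constant. The third step is a linear saddle, which magnifies the target while shrinking the input. It is the only step whose cost depends on $K$.

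**Proposition 3.2 (Five stages).** *Assume (1) with $m\ge4$, and let $K\ge\kappa$. There are $1$-Lipschitz fields $g_1,\dots,g_5$, none depending on the $E_0$-component of its argument, whose flows over times $T_1,\dots,T_5\ge1$ realize (2) for all pairs, with*
$$\sum_jT_j=\log K+3\log m+4.$$
*In particular, $L_{\rm td}\le\log\kappa+6(\log N)/k+9$ for every $d\ge2$.*

Both statements are proved in Appendix B.1.

### 3.2 Removing time dependence

We arrange the five stages around a large circle through the data, and let a rigid rotation carry the points once around it. The angle now determines which stage is applied. Different points reach a given angle at different times, and these delays store the coordinate that the angle has replaced. The rotation adds $2\pi$ to the Lipschitz constant, whatever the radius of the circle.

**Theorem 3.3 (Near-optimal autonomous interpolation).** *Let $d\ge3$. Every dataset is interpolated by an autonomous field $f$ with*
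$$\operatorname{Lip}[f]\le\log\kappa+\frac{6\log N}{k}+16\le\log\kappa+24\,\frac{\log N}{d}+16.$$

The proof is in Appendix B.2. By Proposition 2.1, the coefficient of $\log\kappa$ and the order of the second term are both optimal. For $N\le e^d$, the field is within an additive $40$ of the optimum, and the best stability constant $e^{L_*}$ is comparable to $\kappa$.

The trajectories in Theorem 3.3 may travel far from the data. This is needed only for the sharp leading coefficient.

**Proposition 3.4 (Confined trajectories).** *Let $d\ge3$ and let all inputs and targets lie in $B(0,1)$. There is an autonomous interpolating field with $\operatorname{Lip}[f]\le C(1+\log\kappa+(\log N)/d)$ whose $N$ trajectories stay in $B(0,C)$ during $[0,1]$.*

The proof is in Appendix B.3.

### 3.3 Networks and capacity

A shallow network is a field $\sum_lw_l\,\varrho(a_l\cdot x+b_l)$ with finitely many terms. Uniform approximation would give only approximate interpolation. As in Liu et al. (2026), we restore exactness by a finite-dimensional correction.

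**Corollary 3.5 (Shallow networks).** *Let $d\ge3$, and let $\varrho$ be the ReLU or a nonpolynomial $C^1$ function. Every dataset is interpolated exactly by an autonomous shallow network whose Lipschitz constant, on a ball containing the $N$ trajectories, is at most $\log\kappa+24(\log N)/d+17$.*

Next, let $\mathcal H_L$ consist of the first coordinates of the maps $\phi_1^f$ with $\operatorname{Lip}[f]\le L$. A set $X$ is shattered with unit margin if there are thresholds $\theta_x$ such that, for every $\sigma\in\{\pm1\}^X$, some $h\in\mathcal H_L$ satisfies $\sigma_x(h(x)-\theta_x)\ge1$ on $X$. Let $\operatorname{fat}(L)$ be the largest size of such a subset of $B(0,1)$.

**Corollary 3.6 (Capacity).** *For $d\ge3$ and $L\ge45$,*
$$e^{d(L-45)/25}\le\operatorname{fat}(L)\le(1+e^L)^d.$$

The proofs are in Appendix B.4. Thus a capacity bound that uses only $d$ and $L$ must be exponential in $dL$, even for autonomous fields.

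## 4 The planar case

Proposition 3.2 holds in the plane, but it leaves no coordinate for a clock. This section shows that no other construction can compensate, and determines the resulting cost for random data up to logarithmic factors.

### 4.1 A nearly linear lower bound

**Theorem 4.1 (Planar lower bound).** *Let $x_1,y_1,\dots,x_N,y_N$ be independent and uniform in $[0,1]^2$, with $N$ larger than an absolute constant. With probability at least $1-2^{-N}$, every autonomous field such that $|\phi_1^f(x_i)-y_i|<1/N$ for at least $N/2$ indices satisfies*
$$\operatorname{Lip}[f]\ge\frac{cN}{\log^2N}.$$

The proof, in Appendix C.1, covers the square by about $n=N/\log^2N$ cells of area $O(1/n)$. Where the field is fast, the cells are thin strips along its orbits, so that a trajectory crosses only $O(L)$ cells. Since distinct orbits are disjoint, the planar separator theorem applies. If $L$ is a small multiple of $n$, it divides the cells into small groups such that most fitted pairs have both points in one group. There are only $e^{O(N)}$ possible descriptions of the groups, too few to accommodate random data.

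### 4.2 An upper bound and the transition in dimension

For the converse, we use a thin band of closed orbits that runs around a minimum spanning tree of the data. Each pair is placed on an orbit with the required travel time.

**Theorem 4.2 (Planar upper bound).** *If the $2N$ inputs and targets lie in $[0,1]^2$ at mutual distances at least $\delta>0$, then*
$$L_*\le CN\log\Big(2+\frac1{N\delta^2}\Big).$$

The proof is in Appendix C.2. The bound is linear in $N$ for evenly spaced points. Combining the preceding results gives the following comparison, proved in Appendix C.3.

**Corollary 4.3 (Random data).** *Fix $d\ge2$, and draw all inputs and targets independently and uniformly from $[0,1]^d$. With probability tending to one, and with implicit constants depending on $d$, the costs are as follows.*

| Dimension | Time-dependent | Autonomous |
|---|---|---|
| $d=2$ | $L_{\rm td}=\Theta(\log N)$ | $cN/\log^2N\le L_*\le CN\log N$ |
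| $d\ge3$ | $L_{\rm td}=\Theta(\log N)$ | $L_*=\Theta(\log N)$ |

## 5 Conclusions

In dimension at least three, the smallest Lipschitz constant of an autonomous interpolating field is the logarithm of the distortion of the data, up to an additive $O(1+(\log N)/d)$. In the plane, the disjointness of orbits raises the cost of random data from logarithmic to nearly linear.

Our fields are near-minimizers, and we do not identify exact ones. The best coefficient of $(\log N)/d$ lies between $1$ and $24$. The planar bounds differ by a factor $\log^3N$, and they do not characterize the cost of an individual planar dataset. Finally, Corollary 3.5 gives no bound on the width, and the trade-off between width and Lipschitz constant remains to be determined.

## References

- A. Álvarez-López, A. Hadj Slimane, E. Zuazua (2024). Interplay between depth and width for interpolation in neural ODEs. *Neural Networks* 180. Numbering as in arXiv:2401.09902.
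- A. Álvarez-López, L. Liverani, E. Zuazua (2026). Constructive interpolation and generalization rates for neural ODEs: a control perspective. arXiv:2606.00469.
- P. Bartlett, S. Evans, P. Long (2018). Representing smooth functions as compositions of near-identity functions with implications for deep network optimization. arXiv:1804.05012.
- R. Blei, F. Gao, W. Li (2007). Metric entropy of high dimensional distributions. *Proc. AMS* 135.
- S. Bubeck, M. Sellke (2021). A universal law of robustness via isoperimetry. *NeurIPS*.
- T. Chan, H.-F. Hoffmann, S. Kiazyk, A. Lubiw (2013). Minimum length embedding of planar graphs at fixed vertex locations. *Graph Drawing*.
- R. Chen, Y. Rubanova, J. Bettencourt, D. Duvenaud (2018). Neural ordinary differential equations. *NeurIPS*.
- C. Cuchiero, M. Larsson, J. Teichmann (2020). Deep neural networks, generic universal interpolation, and controlled ODEs. *SIAM J. Math. Data Sci.* 2.
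- S. Dasgupta, A. Gupta (2003). An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms* 22.
- H. Federer (1959). Curvature measures. *Trans. AMS* 93.
- C. Finlay, J.-H. Jacobsen, L. Nurbekyan, A. Oberman (2020). How to train your neural ODE: the world of Jacobian and kinetic regularization. *ICML*.
- J. Fox, J. Pach (2008). Separator theorems and Turán-type results for planar intersection graphs. *Adv. Math.* 219.
- E. Gilbert, H. Pollak (1968). Steiner minimal trees. *SIAM J. Appl. Math.* 16.
- M. Kirszbraun (1934). Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.* 22.
- V. Klee (1955). Some topological properties of convex sets. *Trans. AMS* 78.
- A. Kolmogorov, V. Tikhomirov (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14.
- R. Lipton, R. Tarjan (1979). A separator theorem for planar graphs. *SIAM J. Appl. Math.* 36.
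- Q. Liu, Q. Lü, E. Zuazua (2026). Autonomous flows: exact finite interpolation and uniform approximation obstructions. arXiv:2609.14002.
- S. Mahabadi, K. Makarychev, Y. Makarychev, I. Razenshteyn (2018). Nonlinear dimension reduction via outer bi-Lipschitz extensions. *STOC*.
- P. Marion (2023). Generalization bounds for neural ordinary differential equations and deep residual networks. *NeurIPS*.
- J. Matoušek (1990). Bi-Lipschitz embeddings into low-dimensional Euclidean spaces. *Comment. Math. Univ. Carolin.* 31.
- J. Pach, R. Wenger (2001). Embedding planar graphs at fixed vertex locations. *Graphs Combin.* 17.
- A. Pinkus (1999). Approximation theory of the MLP model in neural networks. *Acta Numerica* 8.
- H. Rouhvarzi, A. Kratsios (2025). Autonomous-flow-based generation. arXiv:2511.09902.
- D. Ruiz-Balet, E. Zuazua (2023). Neural ODE control for classification, approximation, and transport. *SIAM Review* 65.

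## A Proofs of Section 2

*Proof of Proposition 2.1.* Let $\Phi$ be the time-one map of an interpolating field, and set $\Lambda=\int_0^1\operatorname{Lip}[f(t,\cdot)]\,dt$.

**1. Distortion.** By Grönwall's inequality, $\Phi$ and $\Phi^{-1}$ are $e^\Lambda$-Lipschitz. Hence $\kappa\le e^\Lambda$. The inequality $L_{\rm td}\le L_*$ holds by definition.

**2. Orientation.** If $N<3^d$, then $(\log N)/d<2$ and Step 1 suffices. Otherwise set $\delta=3N^{-1/d}\le1$. A maximal $\delta$-separated subset of the unit sphere has at most $(1+2/\delta)^d\le N$ points. Complete it to $N$ distinct inputs, and let $y_i=KSx_i$, where $S$ is a linear reflection in a hyperplane. Then $\kappa=K$, and on the sphere
$$|\Phi-KS|\le(e^\Lambda+K)\delta\le2e^\Lambda\delta.$$
If $2e^\Lambda\delta<K$, the linear homotopy between $\Phi$ and $KS$ avoids $0$ on the sphere. The degree of $\Phi$ on the unit ball at $0$ is then $-1$. This is impossible for an orientation-preserving homeomorphism. Thus $e^\Lambda\ge KN^{1/d}/6$, and $\log6<2$. ∎

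## B Proofs of Section 3

### B.1 Proof of Lemma 3.1 and Proposition 3.2

*Proof of Lemma 3.1.* Let $P$ project onto a uniformly random $k$-dimensional subspace, and let $v\ne0$. Dasgupta and Gupta (2003, Lemma 2.2) show that, for $0<\beta<1$,
$$\Pr\big(|Pv|^2\le\beta\tfrac kd|v|^2\big)\le\exp\big(\tfrac k2(1-\beta+\log\beta)\big)\le(e\beta)^{k/2}.$$
Take $\beta=d/(km^2)\le4/m^2$. Then $m|Pv|\le|v|$ has probability at most $(2\sqrt e/m)^k<N^{-2}$. Apply a uniformly random rotation to a fixed splitting. There are fewer than $N^2$ nontrivial conditions in (1), so all of them hold with positive probability. ∎

*Proof of Proposition 3.2.* For the linear stages, take
$$g_1=P_1,\quad g_3=P_2-P_1,\quad g_5=-P_2,\qquad T_1=T_5=\log m,\quad T_3=\log(mK).$$
For the other two, prescribe
$$h_2(mx_i^1)=\tfrac12(-x_i^0,\ 0,\ y_i^2/K-x_i^2)\in E_1^\perp,\qquad h_4(my_i^2)=\tfrac12(y_i^0,\ y_i^1-x_i^1/K,\ 0)\in E_2^\perp.$$
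By (1) and $K\ge\kappa$,
$$|h_2(mx_i^1)-h_2(mx_j^1)|\le\tfrac12\big(|x_i-x_j|+|y_i-y_j|/K\big)\le|x_i-x_j|\le|mx_i^1-mx_j^1|.$$
So $h_2$ extends to a $1$-Lipschitz map $E_1\to E_1^\perp$. Symmetrically, $h_4$ extends to a $1$-Lipschitz map $E_2\to E_2^\perp$. Let $g_2=h_2\circ P_1$, $g_4=h_4\circ P_2$ and $T_2=T_4=2$. Each of these two fields is constant along its own trajectories, so the five flows realize (2). The last claim follows from Lemma 3.1, with $m=4N^{2/k}$ and $K=\kappa$, after rescaling time. ∎

### B.2 Proof of Theorem 3.3

Applying one similarity to all inputs and targets changes neither $\kappa$ nor the attainable Lipschitz constants. We may therefore assume that the data lie in $B(0,1)$. Take the splitting of Lemma 3.1. Choose orthonormal coordinates $(s,z)\in\mathbb R\times\mathbb R^{d-1}$ with the $s$-axis in $E_0$, and use superscripts $s,z$ for the corresponding components. For a small absolute constant $\varepsilon>0$, set
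$$m=4N^{2/k},\quad K=1.1\,\kappa,\quad\Lambda=\log K+3\log m+4,\quad R=m\Lambda^2/\varepsilon,\quad V=2\pi R.$$

**1. Cylindrical coordinates.** With $z=(z_1,\bar z)$, define
$$\Psi(s,z)=\big((R+z_1)\sin(s/R),\ (R+z_1)\cos(s/R)-R,\ \bar z\big).$$
Since $5m\le R/2$, this map embeds $(\mathbb R/V\mathbb Z)\times\{|z|\le5m\}$ as a solid tube $\mathcal T$. On this domain $\|D\Psi\|\le1+5m/R$, and $D\Psi$ is $C/R$-Lipschitz.

We have $\Psi(0)=0$ and $D\Psi(0)=I$, so $\Psi-\mathrm{id}$ is $C/R$-Lipschitz on $B(0,2)$. By the contraction principle, the data have preimages $\tilde x_i,\tilde y_i\in B(0,2)$. They satisfy
$$|(\tilde x_i-\tilde x_j)-(x_i-x_j)|\le(C/R)|x_i-x_j|,$$
and likewise for the targets. Lemma 3.1 gave (1) with constant $7m/8$, and $1/R\le\varepsilon/m$. For small $\varepsilon$, the new dataset therefore satisfies (1) with constant $m$, and has distortion at most $K$.

Apply Proposition 3.2 to this dataset. The fields $g_j$ depend only on $z$. The paths (2) stay in $B(0,4m)$, and $|g_j|\le Cm$ for $|z|\le5m$.

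**2. Scheduling the stages.** Let $\eta=1/(7(\Lambda+1))$. Let $\beta_j$ be a trapezoidal function of height $\Lambda+1$, with ramps of length $\eta$ and integral $T_j$. It exists because $T_j\ge1$, and its support has length $T_j/(\Lambda+1)+\eta$. These lengths sum to $1-2\eta$, so the supports can be placed consecutively in $[\eta,1-\eta]$. Define
$$G(t,z)=\sum_{j=1}^5\beta_j(t)g_j(z),$$
extended $1$-periodically in $t$. For $|z|\le5m$, we have $|G|\le Cm\Lambda$. There, $G$ is $(\Lambda+1)$-Lipschitz in $z$ and $Cm\Lambda^2$-Lipschitz in $t$.

Let $(s_i(t),z_i(t))$ solve $(s_i,z_i)'=G(t,z_i)$ from $\tilde x_i$. This solution equals $\tilde x_i$ for $|t|\le\eta$, and $\tilde y_i$ for $|t-1|\le\eta$.

**3. The autonomous field.** With $G$ evaluated at $(s/V,z)$, put
$$F(s,z)=\frac{(V,G^z)}{1-G^s/V}=(V,0)+H(s,z),\qquad H=\frac{G}{1-G^s/V}.\tag{3}$$
The denominator is at least $1/2$ for small $\varepsilon$. Define $f$ on $\mathcal T$ by $f\circ\Psi=D\Psi\,F$.

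Reparameterize the curve $(Vt,z_i(t))$ by $\tau=t-s_i(t)/V$. Since $d\tau/dt=1-G^s/V$, it becomes an integral curve of $F$. Note that $2/V\le\eta/4$. At $t=\tilde x_i^s/V$, we thus have $\tau=0$ and the curve is at $\tilde x_i$. At $t=1+\tilde y_i^s/V$, we have $\tau=1$ and the curve is at $\tilde y_i+(V,0)$. Its image under $\Psi$ is a trajectory of $f$ from $x_i$ to $y_i$ of duration one.

**4. Lipschitz estimate.** The term $(V,0)$ in (3) contributes the affine field
$$p\mapsto2\pi(p_2+R,-p_1,0,\dots,0),$$
whose Lipschitz constant is $2\pi$. By Step 2 and the product rule, $|H|\le Cm\Lambda$, and $H$ has Lipschitz constants at most $\Lambda+1+Cm\Lambda^2/R$ in $z$ and $Cm\Lambda^2/R$ in $s$. The bounds on $D\Psi$ then show that $E=D\Psi\,H$ satisfies
$$|E(s,z)-E(s',z')|\le(\Lambda+1+C\varepsilon)|z-z'|+C\varepsilon|s-s'|.$$

Let $p=\Psi(s,z)$ and $p'=\Psi(s',z')$, with representatives such that $|s-s'|\le\pi R$. Then
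$$|p-p'|^2=|z-z'|^2+4(R+z_1)(R+z_1')\sin^2\frac{s-s'}{2R}.$$
Hence $|z-z'|\le|p-p'|$ and $|s-s'|\le\pi|p-p'|$. It follows that
$$\operatorname{Lip}[f|_{\mathcal T}]\le2\pi+\Lambda+1+C\varepsilon\le\log\kappa+\frac{6\log N}{k}+15.6+C\varepsilon.$$
Choose $\varepsilon$ with $C\varepsilon\le0.4$, and extend $f$ by Kirszbraun's theorem. By uniqueness of solutions, the trajectories of Step 3 are unchanged. ∎

### B.3 Proof of Proposition 3.4

Take the splitting and the number $m$ from Lemma 3.1. If $\dim E_0=2$, move one of its dimensions into $E_2$, which preserves (1). Identify $E_0$ with the $s$-axis, and fix a unit vector $e\in E_2$.

**1. Bounded stages.** Replace (2) by
$$x\to(x^0,x^1,(y^0-x^0)e)\to(y^0,x^1,(y^0-x^0)e)\to(y^0,x^1,y^2)\to y.$$
The second arrow is the time-one flow of $\dot s=e\cdot z$, $\dot z=0$. Each other arrow adds to the $E_1$- or $E_2$-component a function $h$ of the other one. By (1) and Kirszbraun's theorem, $h$ can be taken $K$-Lipschitz, with $K=3m\kappa$.

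Realize such an arrow in three stages: contract the modified component by the factor $K$, add $h/K$, and expand it again. This uses $1$-Lipschitz fields for times $\log K$, $1$ and $\log K$. We obtain ten stages in total. Their fields are independent of $s$ and bounded by $C$ on $\{|z|\le4\}$, and the paths stay in this set.

**2. Suspension.** Schedule the stages by tent functions on ten consecutive intervals of length $1/12$ in $[1/12,11/12]$. The resulting $G$ and its Lipschitz constant in $(t,z)$ are bounded by $C\log K$. For $G^s$, both are bounded by $C$. Taking $V$ to be a large absolute constant, the field $F$ in (3) is therefore bounded and Lipschitz with constant $C\log K$.

Fix a smooth embedding of $(\mathbb R/V\mathbb Z)\times[-4,4]$ into the plane that is the identity on $[-1,1]\times[-4,4]$. Let $\Psi$ act by this embedding on $(s,z_1)$, and by the identity on the other coordinates. Then $\Psi$ fixes the data. By compactness, it is bi-Lipschitz with bounded second derivatives, with constants independent of $d$. Step 3 of Appendix B.2 and Kirszbraun's theorem give the required field. ∎

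### B.4 Proof of Corollaries 3.5 and 3.6

*Proof of Corollary 3.5.* Let $f$ be the field of Appendix B.2, with trajectories $\gamma_i$, and let $B$ be a ball containing them in its interior.

**1. Independent corrections.** The points $p_i=\Psi(V(1-\eta/2),\tilde y_i^z)$ are distinct by (1). Only $\gamma_i$ visits $p_i$, and it does so once. Near the part of $\gamma_i$ from $p_i$ to $y_i$, the field is affine, with a skew-symmetric linear part $A$ of norm $2\pi$.

Take smooth bumps $\zeta_i\ge0$ with small supports and $\zeta_i(p_i)>0$. For $\xi\in(\mathbb R^d)^N$, set $f_\xi=f+\sum_i\zeta_i\xi_i$. The endpoint error $\mathcal E(\xi)=(\phi_1^{f_\xi}(x_i)-y_i)_i$ is smooth near $0$. Its derivative there is block diagonal, with blocks
$$\int_0^1\zeta_i(\gamma_i(\tau))\,e^{(1-\tau)A}\,d\tau.$$
These are invertible, because $\|e^{(1-\tau)A}-I\|\le2\pi\eta<1$ on the support of the integrand. So $\mathcal E$ has nonzero degree at $0$ on a small ball $\Xi$. We choose $\Xi$ so that $\operatorname{Lip}[f_\xi]\le\operatorname{Lip}[f]+1/2$ on it.

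**2. Approximation.** Shallow networks approximate smooth functions in $W^{1,\infty}(B)$. For nonpolynomial $C^1$ activations, this is Pinkus (1999, Theorem 4.1). For the ReLU, approximate by a polynomial, write it as a sum of ridge polynomials, and interpolate each of them piecewise linearly.

Mollify $f$, which does not increase its Lipschitz constant. Approximate the result and the $\zeta_i$ by networks $\hat f$ and $\hat\zeta_i$. If the approximations are fine enough, the networks $\hat f+\sum_i\hat\zeta_i\xi_i$ are $(\operatorname{Lip}[f]+1)$-Lipschitz on $B$ for all $\xi\in\Xi$. By Grönwall's inequality, their trajectories stay in $B$, and their endpoint error is uniformly close to $\mathcal E$ on $\Xi$. It thus has the same degree, and vanishes at some $\xi$. ∎

*Proof of Corollary 3.6.* For two points of a shattered set, some $h\in\mathcal H_L$ takes values at least $2$ apart. Since $h$ is $e^L$-Lipschitz, the points are $2e^{-L}$-separated. Comparing volumes gives the upper bound.

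For the lower bound, let $\delta=e^{-(L-45)/25}$. Take a maximal $\delta$-separated subset $\{x_i\}$ of $B(0,1)$ containing $\pm e_1$. Its size satisfies $\delta^{-d}\le N\le(3/\delta)^d$. For any signs $\sigma_i$, the targets $y_i=x_i+2\sigma_ie_1$ satisfy $\sigma_i\,e_1\cdot y_i\ge1$ and $\kappa\le6/\delta$. Theorem 3.3 fits them with Lipschitz constant at most
$$\log(6/\delta)+24\log(3/\delta)+16\le25\log(1/\delta)+45=L.\qquad∎$$

## C Proofs of Section 4

### C.1 Proof of Theorem 4.1

Let $Q=[-1,2]^2$. The *extended trajectory* of a point $p$ is $\{\phi_t(p):-1\le t\le2\}$, and its *anchors* are $p$ and $\phi_1(p)$. We first construct the decomposition adapted to the field.

**Lemma C.1 (Cells and gates).** *For each integer $n\ge2$, there is a catalogue of at most $\exp(Cn\log^2n)$ lists $(W_1,\dots,W_J)$, each made of $J\le Cn$ compact sets of area at most $C/n$, with the following property.*

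*Let $\operatorname{Lip}[f]\le L$ with $L\ge1$, and let $\nu\ge1$ be an integer. Consider at most $N$ pairwise disjoint extended trajectories, each with its anchors in $Q$ and more than $4n^{-1/2}$ apart. One can choose a list from the catalogue and, for each $j$, a family of $\nu$ segments or circles, called the gates of $W_j$, such that:*

*(a) for each anchor $p$ of each trajectory $\gamma$, there is $j$ such that $B(p,1/n)\subset W_j$ and $\gamma$ meets every gate of $W_j$;*

*(b) among all trajectories and gates, no three share a point, and at most $C(NL\nu+n\nu^2)$ points lie on two.*

*Proof.* **1. A cover adapted to the speed.** The function
$$r(p)=\min\Big\{1,\max\Big\{n^{-1/2},\frac{|f(p)|}{100L}\Big\}\Big\}$$
is $1/100$-Lipschitz. Choose a maximal set of centers $\omega\in Q$ such that the discs $B(\omega,r(\omega)/3)$ are disjoint. By maximality, the discs $B(\omega,r(\omega))$ cover $Q$. By disjointness, $\sum_\omega r(\omega)^2\le C$, so there are at most $Cn$ centers.

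On the enlarged disc $B(\omega,3r(\omega))$, the function $r$ differs from $r(\omega)$ by at most $3\%$. Comparing areas, each enlarged disc meets at most $C$ others. Call a center *slow* if $|f(\omega)|<100Ln^{-1/2}$, and *fast* otherwise. Below, $r$ stands for $r(\omega)$ when a center is fixed.

**2. Cells and gates.** A slow center has $r=n^{-1/2}$. It receives one cell, the disc $B(\omega,r)$. Its gates are $\nu$ concentric circles with independent radii, uniform in $[r,2r]$. A trajectory with an anchor in the cell leaves $B(\omega,2r)$, and so meets all these gates.

A fast center satisfies $|f(\omega)|\ge100Lr$. Use coordinates $(a,b)$ centered at $\omega$, in units of $r$, with the $a$-axis along $f(\omega)$. On the enlarged disc, $|f-f(\omega)|\le0.03|f(\omega)|$. The orbits there solve $db/da=g(a,b)$, where $|g|\le1/10$ and $\operatorname{Lip}[g]\le1/10$.

For $|a|\le1$ and $|u|\le2$, let $Y(a,u)$ be the solution with $Y(0,u)=u$. These graphs stay in the enlarged disc, and those with $|u|\le1.1$ cover $B(\omega,r)$. Grönwall's inequality gives
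$$|Y(a,u)-Y(a,u')|\le2|u-u'|,\qquad|\partial_aY(a,u)-\partial_aY(a,u')|\le|u-u'|.\tag{4}$$

Let $q=2^\ell$ satisfy $nr^2\le q<2nr^2$, and put $u_l=-2+4l/q$. The center receives the $q$ disjoint cells
$$\{(a,Y(a,u)):|a|\le1,\ u_l\le u<u_{l+1}\},\qquad0\le l<q.$$
Draw $\nu$ independent abscissae, uniform in $[-1,1]$. The gates of each cell are its vertical sections at these abscissae. At one abscissa, the gates of the $q$ cells are disjoint and together form one segment. Each graph is traversed in time at most $2r/(0.97|f(\omega)|)\le1$. Hence a trajectory with an anchor in a cell meets all its gates. The total number of cells is at most $\sum_\omega2nr(\omega)^2\le Cn$.

**3. Counting intersections.** The distance to a center and the unscaled abscissa are $1$-Lipschitz functions. By the coarea inequality, the expected number of points where a trajectory $\gamma$ meets a gate is therefore at most
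$$\nu\sum_\omega\frac{\operatorname{length}(\gamma\cap B(\omega,3r(\omega)))}{r(\omega)}\le C\nu\int_{\gamma\cap Q'}\frac{ds}{r},\qquad Q'=[-4,5]^2.$$
Since $1/r\le1+100L/|f|$ and $\gamma$ has duration $3$, the integral is at most $\operatorname{length}(\gamma\cap Q')+300L$.

The velocity $v$ along $\gamma$ satisfies $|\dot v|\le L|v|$ almost everywhere. On a time interval of length $1/(10L)$, it thus stays within $|v_0|/9$ of its initial value $v_0$. Its component along $v_0$ is then at least $0.8|v|$, so the length travelled in $Q'$ during that interval is at most $C$. Summing over $\lceil30L\rceil$ intervals, $\gamma$ meets gates in at most $CL\nu$ points in expectation.

Almost surely, the full segments or circles of one center are disjoint, and two from different centers meet in at most two points. They can meet only if the enlarged discs do. This gives at most $Cn\nu^2$ intersections between gates.

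Finally, draw the segments and circles one at a time. Each is drawn from a family of disjoint curves according to an atomless law. It therefore almost surely avoids the finitely many earlier intersection points. Some outcome thus satisfies (b).

**4. The catalogue.** The $\lambda$-Lipschitz functions on $[-1,1]$ with a prescribed value at $0$ contain a uniform $\epsilon$-net of size $\exp(C(1+\lambda/\epsilon))$ (Kolmogorov and Tikhomirov, 1959). For a fast center, take $\epsilon=1/(q(\ell+2))$. Approximate from such nets the $1$-Lipschitz function $Y(\cdot,-2)$, and the increments $Y(\cdot,u')-Y(\cdot,u)$ over all dyadic subintervals $[u,u']$ of $[-2,2]$ of levels $0,\dots,\ell$.

By (4), such an increment is $(u'-u)$-Lipschitz, and these constants sum to $4$ on each level. The logarithm of the number of possible choices is thus at most $Cq(\ell+2)^2\le Cq\log^2n$.

Each $Y(\cdot,u_l)$ is the sum of $Y(\cdot,-2)$ and at most $\ell$ increments over nonoverlapping intervals. Summing their approximations gives a $5$-Lipschitz function within $1/q$ of $Y(\cdot,u_l)$. In the original units, its graph has length at most $Cr$, and by (4) the $l$-th cell lies within $9r/q$ of it. For a slow center, take $q=1$ and use the point $\omega$ in place of the graph.

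Round the coordinates of $\omega$, the radius $r$ and the direction of the axes upward to multiples of $1/n$. This moves the graph by at most $C/n\le Cr/q$. Let $W_j$ be the closed $C\hat r/q$-neighborhood of the moved graph, where $\hat r\in[r,2r]$ is the rounded radius. It contains the $1/n$-neighborhood of the cell, which proves (a). Its area is at most $Cr^2/q\le C/n$.

The list is determined by the number of centers, their types, their values of $q$, the rounded data and the chosen net elements. The logarithm of the number of possibilities is at most $Cn\log n+C\sum_\omega q\log^2n\le Cn\log^2n$. ∎

*Proof of Theorem 4.1.* We fix small absolute constants, first $\theta\le1/4$ and then $c_0$, as specified below. Set
$$n=\lceil N/\log^2N\rceil,\qquad\nu=\lceil N/n\rceil,\qquad L=c_0n.$$
Take $N$ so large that $L\ge1$ and $1/\theta\le n\le N$. Suppose that an $L$-Lipschitz field fits at least $N/2$ pairs with error less than $1/N$.

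**1. Disjoint trajectories.** Every orbit has area zero. For the fitted pairs, we can therefore choose points $p_i$ on distinct orbits such that $|p_i-x_i|<1/n$ and $|\phi_1(p_i)-y_i|<1/n$. If the two anchors are at most $4n^{-1/2}$ apart, then $(x_i,y_i)$ lies in
$$A_0=\{(x,y)\in[0,1]^4:|x-y|\le6n^{-1/2}\},$$
which has volume at most $C\theta$. Apply Lemma C.1 to the remaining trajectories.

**2. Separators.** Each trajectory or gate is a simple arc or a simple closed curve. Mark one point on each that is not an intersection point. Form the planar graph whose vertices are the marks and the intersection points, with edges between consecutive vertices on each curve. It has at most $C_1N$ marks, for an absolute constant $C_1$. By (b), it has at most $CN^2L/n=Cc_0N^2$ vertices.

We use the theorem of Lipton and Tarjan (1979): from a planar graph on $M$ vertices with nonnegative vertex weights, one can delete at most $\sqrt{8M}$ vertices so that each remaining component carries at most two thirds of the total weight. Give weight one to marks and zero to other vertices. In each round, apply the theorem to every component with more than $\theta N$ marks.

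There are at most $C_1/\theta$ such components in a round, and none remains after $\lceil\log_{3/2}(C_1/\theta)\rceil$ rounds. We delete at most $C(\theta)\sqrt{c_0}\,N$ vertices in total. Choose $c_0$ so that this is at most $\theta N/2$.

Call a curve *lost* if it contains a deleted vertex. At most $\theta N$ curves are lost. Every other curve has all its vertices in one component, and two such curves that intersect belong to the same component.

**3. A small set containing many pairs.** Call an index $j$ *lost* if at least half of the gates of $W_j$ are lost. Assign $j$ to a component if more than half of its gates are not lost and belong to that component. Each index is assigned at most once. At most $2\theta N/\nu\le2\theta n$ indices are lost, and at most $2\theta n$ are assigned to any one component.

Let $U$ be the union of the $W_j$ over lost indices, and $U_\alpha$ the union over indices assigned to the component $\alpha$. Each of these sets has area at most $C\theta$, and $\sum_\alpha\operatorname{area}(U_\alpha)\le C$. Consequently
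$$A=A_0\cup(U\times[0,1]^2)\cup([0,1]^2\times U)\cup\bigcup_\alpha(U_\alpha\times U_\alpha)$$
has volume at most $C_2\theta$, for an absolute constant $C_2$.

Consider a fitted pair whose trajectory is in the graph and is not lost. By (a), there are $j,j'$ with $x_i\in W_j$ and $y_i\in W_{j'}$ such that the trajectory meets all gates of both sets. Either one of the two indices is lost, or both are assigned to the component of the trajectory. In both cases $(x_i,y_i)\in A$. Thus $A$ contains at least $N/2-\theta N\ge N/4$ pairs.

**4. Union bound.** The set $A$ is determined by a list from the catalogue and by a labeling of its $J$ indices with at most $J+2$ labels. It therefore belongs to a deterministic family of at most $\exp(Cn\log^2n)\le e^{C_3N}$ sets of volume at most $C_2\theta$, where $C_3$ does not depend on $\theta$. The probability that one of them contains $N/4$ of the independent pairs is at most
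$$e^{C_3N}\,2^N\,(C_2\theta)^{N/4}.$$
For small enough $\theta$, this is at most $2^{-N}$. ∎

### C.2 Proof of Theorem 4.2

Let $Z$ be the set of the $2N$ data points, and let $\rho=\operatorname{dist}(\cdot,Z)$.

**1. A closed curve near all the data.** We construct a simple closed curve $\Gamma$, of class $C^1$ and piecewise $C^2$, with three properties:

- (i) every point of $Z$ is within $\delta/100$ of $\Gamma$, and $\rho\ge c\delta$ on $\Gamma$;
- (ii) for $p\in\Gamma$, the set $\Gamma\cap B(p,c\rho(p))$ is a single arc of curvature at most $C/\rho(p)$;
- (iii) $\int_\Gamma ds/\rho\le CN\log(2+1/(N\delta^2))$.

Take a Euclidean minimum spanning tree of $Z$. Attach to each edge the rhombus that has this edge as its long diagonal, with angles of $60^\circ$ at its ends. These rhombi have disjoint interiors (Gilbert and Pollak, 1968). In particular, their interiors avoid $Z$, and the edge lengths satisfy $\sum_e\ell_e^2\le C$.

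In coordinates where an edge is $[0,\ell]\times\{0\}$, consider the lens
$$\{(a,b):0\le a\le\ell,\ |b|\le a(\ell-a)/(4\ell)\}.$$
With $\mu=\min\{a,\ell-a\}$, its half-width lies between $\mu/8$ and $\mu/4$. Each of its points is at distance at least $\mu/4$ from the complement of the rhombus, and at most $1.04\mu$ from an endpoint. So $\rho$ is comparable to $\mu$ on the lens. The lens also stays at least $\delta/6$ away from all points of $Z$ other than its endpoints.

The union of the lenses and the discs $B(z,\delta/200)$, $z\in Z$, thus consists of disjoint discs joined by disjoint strips according to a tree. Its boundary is a simple closed curve. At each disc, at most six lenses leave in directions at least $60^\circ$ apart, each with an opening angle of about $28^\circ$. The corners of the boundary are therefore nearly right angles, at mutual distances at least $c\delta$. Round them by circular arcs whose radius is a sufficiently small constant times $\delta$. This defines $\Gamma$, and (i) holds.

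Near the discs, (ii) follows from this description. At any other point, a ball of radius $c\mu$ lies in the rhombus, and misses the discs and the opposite side of the lens. The curvature there is at most $1/(2\ell)$, so (ii) holds again. Each disc contributes at most $C$ to the integral in (iii), and each lens at most $C\log(2\ell_e/\delta)$. Jensen's inequality and $\sum_e\ell_e^2\le C$ give (iii).

**2. A band of closed orbits.** Orient $\Gamma$, with unit tangent $\mathbf t$ and unit normal $\mathbf n$. Decrease $c$ in (ii) so that the arcs there are nearly straight. The map $\rho\,\mathbf t$ is $C$-Lipschitz on $\Gamma$. Indeed, if $|p-p'|\le c\rho(p)$, this follows from the curvature bound. Otherwise it follows from $\rho(p)+\rho(p')\le C|p-p'|$.

The same two cases give $|\mathbf n(p)\cdot(p'-p)|\le C|p-p'|^2/\delta$. Hence $\Gamma$ has reach at least $c\delta$, and the nearest-point projection $\Pi$ is $2$-Lipschitz within half the reach (Federer, 1959, Theorems 4.18 and 4.8). Fix $w=c\delta\le\delta/100$ below half the reach. On the band $\{p+u\mathbf n(p):p\in\Gamma,\ |u|\le w\}$, define
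$$f_0=(\rho\,\mathbf t)\circ\Pi.$$
This field is $C$-Lipschitz. Its orbits are the parallel curves $\Gamma_u=\{p+u\mathbf n(p):p\in\Gamma\}$, and their periods are at most $T/2$, where $T=4\int_\Gamma ds/\rho$.

We will use the following product rule twice. Let $v$ be $C$-Lipschitz, and let $M$ be bounded by $C$ and $C/\delta$-Lipschitz. If $|v|\le C\delta$ wherever $M\ne0$, then $Mv$ is $C$-Lipschitz. To see this, take $p,p'$ with $M(p)\ne0$, and use
$$|M(p)v(p)-M(p')v(p')|\le\|M(p)-M(p')\|\,|v(p)|+\|M(p')\|\,|v(p)-v(p')|.$$

**3. Equalizing travel times.** For each $z\in Z$, choose $\sigma(z)\in\Gamma$ within $\delta/100$ of $z$. Choose a further point $o\in\Gamma$ with $\rho(o)\le\delta$, and set
$$f_1(p)=\min\{1,|p-o|/w\}\,f_0(p).$$
By the product rule, $f_1$ is $C$-Lipschitz.

For $0<u\le w$, follow $\Gamma_u$ from the point above $\sigma(x_i)$ to the point above $o$, and continue to the point above $\sigma(y_i)$. The time $T_i(u)$ that this takes under $f_1$ is continuous in $u$. We have $T_i(w)\le T$, since $f_1=f_0$ on $\Gamma_w$ and the path makes at most two turns. We also have $T_i(u)\to\infty$ as $u\to0$, since $|f_1(p)|\le C|p-o|$. Choose $u_i$ with $T_i(u_i)=T$. The two ends $x_i',y_i'$ of the corresponding path satisfy
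$$\phi_T^{f_1}(x_i')=y_i',\qquad|x_i'-x_i|\le\delta/50,\qquad|y_i'-y_i|\le\delta/50.$$

**4. Moving the orbits onto the data.** Write $z'$ for the point just associated with $z\in Z$. Fix a smooth function $\zeta$ equal to $1$ on $B(0,1/4)$, vanishing outside $B(0,1/2)$, with $|\nabla\zeta|\le5$. Define
$$\psi(p)=p+\sum_{z\in Z}\zeta\Big(\frac{p-z}\delta\Big)(z-z').$$
Then $\psi(z')=z$, $\|D\psi-I\|\le1/10$, and $D\psi$ is $C/\delta$-Lipschitz. On the band, $|f_1|\le\delta$ wherever $D\psi\ne I$. By the product rule, $f_2=(D\psi\,f_1)\circ\psi^{-1}$ is $C$-Lipschitz on the image of the band. Its time-$T$ flow maps each $x_i$ to $y_i$. Extend $f_2$ by Kirszbraun's theorem and multiply it by $T$. This gives $L_*\le CT$, and (iii) completes the proof. ∎

### C.3 Proof of Corollary 4.3

By a union bound, the $2N$ points are $N^{-2}$-separated with probability tending to one. In that case $\kappa\le\sqrt d\,N^2$. Proposition 3.2 and Theorems 3.3 and 4.2 give the upper bounds.

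Let $C_d$ denote constants depending only on $d$. The two closest inputs are at distance at most $C_dN^{-1/d}$. Their targets are independent of the inputs, and are at least $N^{-1/(2d)}$ apart with probability at least $1-C_dN^{-1/2}$. Hence $\kappa\ge N^{1/(2d)}/C_d$ with probability tending to one. Proposition 2.1 and Theorem 4.1 give the lower bounds. ∎
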